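# Counting the 'trust-region-free' predictor steps needed to solve a strictly convex quadratic program

Claude

*Autonomous unpublished manuscript*

Gould and Robinson (2012, *IMA J. Numer. Anal.*, **32**, 580–601) describe a sequential quadratic programming method (S2QP) in which a convex subproblem without a trust region predicts the active set, and an equality constrained Newton step exploits the prediction. We ask how many predictions may be needed, and answer for strictly convex quadratic programs in exact arithmetic. The number can be exponential. We construct problems with $n$ variables, $2n+4$ constraints, identity Hessian and a nondegenerate solution on which S2QP, with a large fixed penalty parameter, makes $\Omega(2^{n/2})$ wrong predictions. This holds for an initial predictor matrix within any prescribed distance of the Hessian, and for BFGS or any other update in the convex Broyden class. The obstruction lies in the geometry of the constraints. If one acceptance test of S2QP is replaced by a second predictor step, and violated constraints enter the Newton step through their penalty terms, then the exact solution is found in $O(m\kappa\log(2m\kappa/\delta))$ iterations. Here $m$ is the number of constraints, $\kappa$ measures the mismatch between the predictor matrices and the Hessian, and $\delta$ measures the angles between constraint gradients. The bound allows degeneracy and is independent of the starting point, linear term, right-hand side and penalty parameter.

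*Keywords:* sequential quadratic programming; active-set identification; quasi-Newton methods; worst-case complexity; $\ell_1$-penalty function.

## 1. Introduction

The method S2QP of Gould & Robinson (2010a,b, 2012) is designed for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1, \tag{$\ell_1$-$\sigma$}$$

where $\sigma>0$ and $[v]^-=\min(0,v)$. Each iteration begins with a predictor step, which minimizes a convex model in which a positive-definite matrix $B_k$ stands in for the Hessian. An accelerator step then minimizes the true second-order model while holding the predicted active constraints fixed. The accelerator pays off once the prediction is right. We study how long this takes when

$$f(x)=g^{\mathrm T}x+\tfrac12x^{\mathrm T}Hx,\qquad c(x)=Jx-b,$$

where $H$ is positive definite and $J\in\mathbb R^{m\times n}$ has no zero row. If the constraints are consistent and $\sigma$ is large, then the minimizer of $\phi$ solves

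$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\geqslant0. \tag{QP}$$

Finite identification of the active set is classical (Burke & Moré, 1988), and explicit counts are known for several first-order methods (Nutini *et al.*, 2019; Bomze *et al.*, 2020; Díaz *et al.*, 2026). These counts depend on a margin, such as the smallest nonzero slack or multiplier, and become infinite as it tends to zero. The predictor of Gould & Robinson (2012) has no trust region and therefore no built-in length: multiplying $(x,g,b,\sigma)$ by a positive number multiplies the step by that number. This suggests asking for a count that contains no length either. *Is the number of predictor steps bounded by a polynomial in the dimensions and the quality of the matrices $B_k$?*

We show that it is not, even in very favourable circumstances. For each small $\varepsilon>0$ there are problems with $H=I$, $(1-\varepsilon)I\preceq B_0\preceq I$ and a single, strongly active constraint at the solution, on which S2QP with BFGS updates and large $\sigma$ makes about $2^{(n-3)/2}$ wrong predictions (Theorem 4.5). The same is true if the Newton step is always accepted, truncated at the boundary, or replaced by exact minimization over the predicted face.

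We also show that one more parameter, which depends only on $J$ and $H$ and enters logarithmically, suffices for a modified method. That method terminates in $O(m\kappa\log(2m\kappa/\delta))$ iterations, with $\kappa$ and $\delta$ as in (3.1) and (3.2) (Theorem 3.3). For BFGS updates along the predictor steps, started from $B_0\preceq H$, the dependence on $\kappa$ is logarithmic as well (Theorem 3.4). Some modification is needed: with a fixed predictor matrix, S2QP itself has no margin-free bound even when $n=2$ and $m=1$.

The upper bounds adapt an elimination argument of Tardos (1986) and Ye (2011). The lower bound uses the folding idea of Ben-Tal & Nemirovski (2001). A fuller comparison with earlier work is given in Section 6.

Section 2 describes S2QP and its modification. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 gives two small examples, and Section 6 concludes.

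### 1.1 *Notation*

We write $x^*$ for the minimizer of $\phi$, $G(x)=\phi(x)-\phi(x^*)$ for the optimality gap, $J_i$ for the $i$th row of $J$ and $\|\cdot\|$ for the Euclidean norm. The active and violated sets at $p$ are

$$\mathcal Z(p)=\{i:c_i(p)=0\},\qquad \mathcal V(p)=\{i:c_i(p)<0\}.$$

Signs take the values $-1$, $0$ and $1$. To *update $B$ along $s$* is to apply a quasi-Newton formula with the pair $(s,Hs)$; if $s=0$, then $B$ is unchanged. A *convex Broyden update* is any convex combination of the BFGS and DFP updates (Nocedal & Wright, 1999).

## 2. Algorithm

Given $x$ and a positive-definite matrix $B$, the predictor step $s$ minimizes

$$M^{\mathrm B}(s)=f(x)+\nabla f(x)^{\mathrm T}s+\tfrac12s^{\mathrm T}Bs+\sigma\|[c(x+s)]^-\|_1. \tag{2.1}$$

We call $p=x+s$ the *predictor point*. A vector $y\in[0,\sigma]^m$ is *compatible* with a point $p$ if $y_i=0$ whenever $c_i(p)>0$, and $y_i=\sigma$ whenever $c_i(p)<0$. The subdifferential $\partial\phi(p)$ consists of the vectors $\nabla f(p)-J^{\mathrm T}y$ with $y$ compatible. Optimality in (2.1) says that, for some $y$ compatible with $p$,

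$$\xi\stackrel{\rm def}{=}(H-B)s=\nabla f(p)-J^{\mathrm T}y\in\partial\phi(p). \tag{2.2}$$

We call $\xi$ the *residual*. The step vanishes if and only if $x=x^*$.

The *Cauchy point* $x^{\mathrm{CP}}$ minimizes $\phi$ on the ray $\{x+\alpha s:\alpha\geqslant0\}$. The *accelerated point* of $p$ is the solution $z$ of

$$\underset{z\in\mathbb R^n}{\text{minimize}}\ \ f(z)-\sigma\sum_{i\in\mathcal V(p)}c_i(z)\quad\text{subject to}\quad c_i(z)=0\ \ (i\in\mathcal Z(p)). \tag{EQP}$$

For feasible $p$ this is the equality constrained accelerator of Gould & Robinson (2012) without its radius. For infeasible $p$ they hold the violated constraints at their predicted values, whereas we move them into the objective. All predictor points in our lower bounds for S2QP are feasible, so the distinction plays no part there.

With exact second derivatives, the second-order model used by S2QP coincides with $\phi$ on our problems. Every iteration is then successful, the nonmonotone safeguard is never invoked, and the radii for the Cauchy and accelerator steps stay above a fixed positive number. By the scaling noted in Section 1, any finite number of steps can be made to fit inside these radii. For the purpose of lower bounds we may therefore ignore the radii. S2QP then becomes

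$$x_{k+1}=\begin{cases}z_k&\text{if }\ \phi(x_k)-\phi(z_k)\geqslant\eta\,\big(\phi(x_k)-\phi(x_k^{\mathrm{CP}})\big),\\ x_k^{\mathrm{CP}}&\text{otherwise,}\end{cases} \tag{2.3}$$

where $0<\eta\leqslant1$.

The test in (2.3) can discard an excellent point. At distance $d$ from $x^*$, an infeasible $z_k$ may have a gap of order $\sigma d$, while a feasible point much further away has a gap that is only quadratic in its distance. Our modification takes one more predictor step before judging $z_k$. The device is in the spirit of the watchdog technique (Chamberlain *et al.*, 1982) and of forward–backward Newton-type methods (Stella *et al.*, 2017).

**ALGORITHM 2.1.** Input: $x_0$. For $k=0,1,\dots$:

1. Choose $B_k$. Compute the predictor point $p_k$ and the Cauchy point $x_k^{\mathrm{CP}}$ from $(x_k,B_k)$.
2. Compute the accelerated point $z_k$ of $p_k$.
3. Choose $B_k'$. Compute the predictor point $p_k'$ from $(z_k,B_k')$. If $p_k'=z_k$, then stop.
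4. Let $x_{k+1}$ be whichever of $x_k^{\mathrm{CP}}$ and $p_k'$ has the smaller value of $\phi$.

The algorithm stops at iteration $k$ if and only if $z_k=x^*$.

## 3. Convergence properties

Our bounds involve two parameters, neither of which the algorithm needs to know. We assume that every predictor matrix $B$ satisfies

$$\lambda H\preceq B\preceq\Lambda H,\qquad0<\lambda\leqslant1\leqslant\Lambda,\qquad\kappa\stackrel{\rm def}{=}\Lambda/\lambda. \tag{3.1}$$

Let $a_i$ be the unit vector in the direction of $H^{-1/2}J_i^{\mathrm T}$. Following Brunsch & Röglin (2013), we put

$$\delta=\min\Big\{\operatorname{dist}\big(a_i,\operatorname{span}\{a_j:j\in\mathcal I\setminus\{i\}\}\big):\ i\in\mathcal I,\ \{a_j\}_{j\in\mathcal I}\text{ linearly independent}\Big\}. \tag{3.2}$$

Only independent subsets occur in (3.2), so $0<\delta\leqslant1$ whatever the rank of $J$.

The algorithm, the quasi-Newton updates, $\kappa$ and $\delta$ are invariant under linear changes of variables. Also, $\phi$ is unchanged if each $c_i$ is divided by a positive number and given its own, correspondingly multiplied, penalty parameter $\sigma_i$. *In Lemmas 3.1 and 3.2 and the proofs of Theorems 3.3 and 3.4 we therefore take $H=I$ and $J_i=a_i^{\mathrm T}$.*

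Fix $y^*$ compatible with $x^*$ such that $\nabla f(x^*)=J^{\mathrm T}y^*$. If $y$ is compatible with $p$, then

$$(y_j-y_j^*)\big(c_j(p)-c_j(x^*)\big)\leqslant0\quad\text{for every }j. \tag{3.3}$$

The corresponding subgradient is $\xi=(p-x^*)-J^{\mathrm T}(y-y^*)$. Expanding its squared norm and using (3.3) gives

$$\|p-x^*\|^2+\|J^{\mathrm T}(y-y^*)\|^2\leqslant\|\xi\|^2. \tag{3.4}$$

We begin with three estimates of a standard type.

**LEMMA 3.1** Let $B$ satisfy (3.1), and let $s$, $p$, $\xi$ and $x^{\mathrm{CP}}$ be computed from $(x,B)$. Then:

(i) $G(x^{\mathrm{CP}})\leqslant(1-\alpha/\Lambda)G(x)$ for every $\alpha\in(0,1]$ with $\alpha\|s\|^2\leqslant s^{\mathrm T}Bs$, and in particular for $\alpha=\lambda$;

(ii) $\|\xi\|^2\leqslant2\kappa^2G(x)$;

(iii) $G(p)\leqslant2\kappa^2\|x-x^*\|^2$.

*Proof.* Let $\chi=M^{\mathrm B}(0)-M^{\mathrm B}(s)$, $e=x-x^*$ and $t=1/\Lambda$. By (3.1) and the strong convexity of $\phi$,

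$$M^{\mathrm B}(-te)\leqslant\phi(x-te)+\tfrac12t(1-t)\|e\|^2\leqslant\phi(x)-tG(x).$$

Hence $\chi\geqslant G(x)/\Lambda$. For $\alpha$ as in (i), convexity of the penalty term gives

$$\phi(x+\alpha s)\leqslant\phi(x)-\alpha\big(\chi+\tfrac12s^{\mathrm T}Bs\big)+\tfrac12\alpha^2\|s\|^2\leqslant\phi(x)-\alpha\chi.$$

This proves (i). With $\alpha=\lambda$ it also shows that $\chi\leqslant G(x)/\lambda\leqslant\kappa G(x)$.

Each eigenvalue $\beta$ of $B$ satisfies $(1-\beta)^2\leqslant\kappa\beta$ and $(1+\beta)^2\leqslant4\kappa\beta$. The first inequality gives

$$\|\xi\|^2\leqslant\kappa\,s^{\mathrm T}Bs. \tag{3.5}$$

Strong convexity of $M^{\mathrm B}$ gives $s^{\mathrm T}Bs\leqslant2\chi$, and (ii) follows.

Finally, (2.2) implies that $e+Bs=J^{\mathrm T}(y-y^*)$, so that $(e+Bs)^{\mathrm T}(e+s)\leqslant0$ by (3.3). Therefore

$$s^{\mathrm T}Bs\leqslant-e^{\mathrm T}(I+B)s\leqslant2\sqrt\kappa\,\|e\|\,(s^{\mathrm T}Bs)^{1/2},$$

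and (3.5) yields $\|\xi\|^2\leqslant4\kappa^2\|e\|^2$. Since $\xi\in\partial\phi(p)$, strong convexity gives $G(p)\leqslant\frac12\|\xi\|^2$. This proves (iii). □

The next lemma is the key to the upper bounds. If an accelerated point misses $x^*$, then the sign of one constraint can be blamed, and that sign cannot recur once residuals are small compared with the miss. The multipliers need not be unique.

**LEMMA 3.2** Let $z$ be the accelerated point of $p$, and suppose that $d=\|z-x^*\|>0$. Then there is an index $i$ such that $\operatorname{sign}c_i(p')\neq\operatorname{sign}c_i(p)$ for every point $p'$ that has a subgradient $\xi'\in\partial\phi(p')$ with

$$\|\xi'\|<\frac{\delta d}{2m}. \tag{3.6}$$

*Proof.* By (3.2), if $\{a_j\}_{j\in\mathcal I}$ is linearly independent, then

$$\delta\max_{j\in\mathcal I}|t_j|\leqslant\Big\|\sum_{j\in\mathcal I}t_ja_j\Big\|\quad\text{for all }t. \tag{3.7}$$

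Put $\mathcal Z=\mathcal Z(p)$ and write $z-x^*=d_{\mathrm R}+d_{\mathrm N}$, where $d_{\mathrm R}$ lies in $\operatorname{span}\{a_j:j\in\mathcal Z\}$ and $d_{\mathrm N}$ is orthogonal to this space. At least one of the following cases occurs.

*Case 1:* $\|d_{\mathrm R}\|\geqslant d/2$. Write $d_{\mathrm R}=\sum_{j\in\mathcal I}t_ja_j$ with $\mathcal I\subseteq\mathcal Z$ independent. For $j\in\mathcal Z$ we have $a_j^{\mathrm T}d_{\mathrm R}=c_j(z)-c_j(x^*)=-c_j(x^*)$. Hence, by (3.7),

$$\|d_{\mathrm R}\|^2=-\sum_{j\in\mathcal I}t_jc_j(x^*)\leqslant\frac m\delta\,\|d_{\mathrm R}\|\max_{j\in\mathcal Z}|c_j(x^*)|.$$

Thus some $i\in\mathcal Z$ has $|c_i(x^*)|\geqslant\delta d/(2m)$. By (3.4) and (3.6), $\|p'-x^*\|<\delta d/(2m)$, so that $c_i(p')\neq0=c_i(p)$.

*Case 2:* $\|d_{\mathrm N}\|\geqslant d/2$. For $j\notin\mathcal Z$ let $y_j\in\{0,\sigma_j\}$ be the multiplier dictated by the sign of $c_j(p)$. Subtracting the optimality condition for $x^*$ from that for (EQP) shows that

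$$z-x^*-\sum_{j\notin\mathcal Z}(y_j-y_j^*)a_j\in\operatorname{span}\{a_j:j\in\mathcal Z\}.$$

Therefore $\|d_{\mathrm N}\|\leqslant\sum_{j\notin\mathcal Z}|y_j-y_j^*|$, and we may choose $i\notin\mathcal Z$ with $|y_i-y_i^*|\geqslant d/(2m)$.

Suppose that $\xi'=\nabla f(p')-J^{\mathrm T}y'$ satisfies (3.6), with $y'$ compatible with $p'$, and that $c_i(p')$ has the same sign as $c_i(p)$. This sign is nonzero, so $y_i'=y_i\neq y_i^*$, and consequently $c_i(p')\neq c_i(x^*)$. Put $\Delta y=y'-y^*$ and consider the polyhedron

$$\{t\in\mathbb R^m:\ J^{\mathrm T}t=J^{\mathrm T}\Delta y,\ \text{ each }t_j\text{ is zero or has the sign of }\Delta y_j\}.$$

It contains $\Delta y$ and, up to signs, is in standard form. Hence $\Delta y=t'+t''$, where $t'$ is a convex combination of vertices and $t''$ is a recession direction. Vertices have independent supports, so (3.7) and (3.4) give

$$|t_i'|\leqslant\|J^{\mathrm T}\Delta y\|/\delta\leqslant\|\xi'\|/\delta<d/(2m).$$

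Since $J^{\mathrm T}t''=0$, we have $\sum_jt_j''\big(c_j(p')-c_j(x^*)\big)=0$. Each term is nonpositive by (3.3), so each term vanishes, and in particular $t_i''=0$. It follows that $|y_i-y_i^*|=|t_i'|<d/(2m)$, contrary to the choice of $i$. □

**THEOREM 3.3** Suppose that all the matrices $B_k$ and $B_k'$ satisfy (3.1). Then, for every $x_0$, $g$, $b$ and $\sigma>0$, Algorithm 2.1 stops with $z_k=x^*$ at some iteration

$$k\leqslant2m(T+1),\qquad\text{where }\ T=\big\lceil2\kappa\ln(4m\kappa^2/\delta)\big\rceil.$$

*Proof.* Suppose that iteration $k$ does not stop, so that $d_k=\|z_k-x^*\|>0$. By Lemma 3.1(iii), $G(x_{k+1})\leqslant G(p_k')\leqslant2\kappa^2d_k^2$. For $l\geqslant k+T+1$, parts (i) and (ii) of the same lemma show that the residual of $p_l$ satisfies

$$\|\xi_l\|^2\leqslant2\kappa^2G(x_l)\leqslant4\kappa^4(1-1/\kappa)^Td_k^2<\Big(\frac{\delta d_k}{2m}\Big)^2. \tag{3.8}$$

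Let $i_k$ be the index given by Lemma 3.2 for $p_k$. The pair $(i_k,\operatorname{sign}c_{i_k}(p_k))$ occurs at $p_k$, but by (3.8) it occurs at no $p_l$ with $l\geqslant k+T+1$. Nor does it occur at $x^*$, because $0\in\partial\phi(x^*)$.

Exactly $2m$ pairs of an index and a sign do not occur at $x^*$. If the algorithm had not stopped by iteration $2m(T+1)$, then the iterations $0,T+1,\dots,2m(T+1)$ would supply $2m+1$ distinct such pairs. □

With BFGS updates, the factor $\kappa$ can be removed by a familiar determinant argument (see, for example, Rodomanov & Nesterov, 2021).

**THEOREM 3.4** Suppose that $\kappa^{-1}H\preceq B_0\preceq H$, that $B_k'$ is the BFGS update of $B_k$ along $p_k-x_k$, and that $B_{k+1}$ is the BFGS update of $B_k'$ along $p_k'-z_k$. Then, for every $x_0$, $g$, $b$ and $\sigma>0$, Algorithm 2.1 stops with $z_k=x^*$ at some iteration

$$k\leqslant2m(T'+1)+n\log_2\kappa,\qquad\text{where }\ T'=\big\lceil2\log_2(4m\kappa^2/\delta)\big\rceil+1.$$

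*Proof.* With $H=I$, the BFGS update along $s\neq0$ satisfies

$$B_+^{-1}-I=\Pi(B^{-1}-I)\Pi,\qquad\det B_+=\frac{\|s\|^2}{s^{\mathrm T}Bs}\det B,\qquad\Pi=I-\frac{ss^{\mathrm T}}{\|s\|^2}. \tag{3.9}$$

Thus (3.1) holds throughout with $\lambda=1/\kappa$ and $\Lambda=1$. The determinant never decreases and stays in $[\kappa^{-n},1]$.

Call iteration $k$ *good* if $s=p_k-x_k$ satisfies $s^{\mathrm T}B_ks\geqslant\frac12\|s\|^2$. Every other iteration at least doubles the determinant, so there are at most $n\log_2\kappa$ of those. By Lemma 3.1(i), a good iteration at least halves $G$, and no iteration increases it.

The conclusion of (3.8) therefore holds whenever $T'$ of the iterations $k+1,\dots,l-1$ are good. The counting argument of Theorem 3.3 completes the proof. □

**COROLLARY 3.5** Let $J$ be totally unimodular, and let $\kappa_H$ be the spectral condition number of $H$. If all predictor matrices equal $\beta I$ with $\lambda_{\min}(H)\leqslant\beta\leqslant\lambda_{\max}(H)$, then Algorithm 2.1 stops in $O(m\kappa_H\log(2mn\kappa_H))$ iterations. With the updates of Theorem 3.4 and $B_0=\lambda_{\min}(H)I$, it stops in $O((m+n)\log(2mn\kappa_H))$ iterations.

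*Proof.* In both cases we may take $\kappa=\kappa_H$. Any independent set of rows of $J$ can be completed by unit rows to a nonsingular totally unimodular matrix, whose inverse has entries $0$ and $\pm1$. Each row of the set is therefore at distance at least $n^{-1/2}$ from the span of the others, and its norm is at most $n^{1/2}$. Multiplication by $H^{-1/2}$ reduces the ratio of distance to norm by a factor of at most $\sqrt{\kappa_H}$. Hence $\delta\geqslant1/(n\sqrt{\kappa_H})$. □

The corollary covers simple bounds and network constraints. On taking $c(x)=(x,-x)$, it also covers $\ell_1$-regularized strictly convex quadratics.

## 4. An exponential lower bound

We now show that $\delta$ cannot be removed from Theorems 3.3 and 3.4, and that S2QP can take exponentially many iterations. The argument applies to the following class of methods. For a point $p$ let

$$\mathcal F(p)=\{x:\ c(x)\geqslant0,\ \ c_i(x)=0\text{ for }i\in\mathcal Z(p)\}.$$

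When $p$ is feasible, $\mathcal F(p)$ is the smallest face containing $p$, and the accelerated point minimizes $f$ on the affine hull of this face.

**DEFINITION 4.1** A sequence $(x_k,B_k)$, with predictor points $p_k$ and accelerated points $z_k$, is *admissible* if, for every $k$, $x_{k+1}\in\mathcal F(p_k)\cup\{z_k\}$ and $B_{k+1}$ is a convex Broyden update of $B_k$ along $p_k-x_k$ or along $x_{k+1}-x_k$.

The construction has two ingredients. A polytope with few facets imitates a paraboloid on exponentially many scales, which defeats the accelerator. Its octagonal cross-section turns each step through about $45^\circ$, which prevents the updates from learning the Hessian. We first record how the error in $B$ evolves.

**LEMMA 4.2** Let $H=I$ and $B=I-ww^{\mathrm T}$ with $\|w\|<1$. A convex Broyden update along $s\neq0$ has the form $I-w_+w_+^{\mathrm T}$, where $w_+$ is a multiple of $\Pi w$, with $\Pi$ as in (3.9), and $\|\Pi w\|\leqslant\|w_+\|\leqslant\|w\|$.

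*Proof.* Take $\|s\|=1$, and put $w'=\Pi w$ and $t=w^{\mathrm T}s$. The DFP update is $\Pi B\Pi+ss^{\mathrm T}=I-w'w'^{\mathrm T}$. By (3.9) and the Sherman–Morrison formula, the BFGS update is $I-w'w'^{\mathrm T}/(1-t^2)$. Finally, $\|w'\|^2/(1-t^2)=(\|w\|^2-t^2)/(1-t^2)\leqslant\|w\|^2$. □

Let $r=n-3\geqslant2$. Put $o_k=(\cos(k\pi/4),\sin(k\pi/4))$, and let $\gamma$ be the norm on $\mathbb R^2$ whose unit ball is the octagon with these vertices. It is the maximum of eight linear functions. Let $\mathcal E_0=\{0\}$, and for $l\geqslant1$ let $\mathcal E_l$ be the set of odd integers $j$ with $|j|<2^l$. Define

$$h(t)=\max\Big\{0,\ \max_{j\in\mathcal E_r}\big(2^{j+1}t-4^j\big)\Big\},\qquad\theta_{\min}=2^{2-2^r},\qquad\mathcal T(\theta)=\underset{t\geqslant0}{\operatorname{argmin}}\ \big(h(t)-\theta t\big).$$

The function $h$ vanishes on $[0,\theta_{\min}/4]$ and then follows the tangents to $t^2$ at the points $2^j$, $j\in\mathcal E_r$. The smallest of their slopes is $\theta_{\min}$. The tangent at $2^j$ has slope $2^{j+1}$ and meets the next one at $\frac52 2^j$. For $j\leqslant-1$ it therefore agrees with $h$ on a subinterval of $[\frac12 2^j,\frac52 2^j]$. It follows that

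$$\mathcal T(\theta)\subseteq[\theta/4,\,5\theta/4]\quad\text{for }\ \theta_{\min}\leqslant\theta\leqslant1. \tag{4.1}$$

The tangent at $2^j$ equals $t^2-(t-2^j)^2$. Every $t\in[\theta_{\min}/2,1]$ satisfies $|t-2^j|\leqslant3t/5$ for some $j\in\mathcal E_r$. Hence

$$h(t)\leqslant t^2\ \text{ for }t\geqslant0,\qquad h(t)\geqslant t^2/2\ \text{ for }\theta_{\min}/2\leqslant t\leqslant1. \tag{4.2}$$

Our variables are $x=(u,\tau,q)\in\mathbb R^2\times\mathbb R\times\mathbb R^r$. Define affine functions of $x$ by $A_r=\tau$, $C_r=1$ and, for $l=r,\dots,1$,

$$A_{l-1}=\rho_lq_l,\qquad C_{l-1}=(A_l+C_l-q_l)/\rho_l,\qquad\rho_l=2^{2^{l-1}}.$$

Let $\mathcal P$ be the set defined by the $2r+10=2n+4$ linear inequalities

$$q_l\leqslant A_l,\quad q_l\leqslant C_l\quad(1\leqslant l\leqslant r),\qquad2\gamma(u)\leqslant A_0+C_0,\qquad0\leqslant\tau\leqslant1. \tag{4.3}$$

**LEMMA 4.3** The set $\mathcal P$ is a polytope whose projection onto the variables $(u,\tau)$ is $\{h(\gamma(u))\leqslant\tau\leqslant1\}$. It contains a point $(0,0,q^*)$ at which $\tau\geqslant0$ is the only active constraint, and a point at which no constraint is active.

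*Proof.* Let $\Psi_l(A,C)=\min_{j\in\mathcal E_l}(2^jA+2^{-j}C)$. The set $\mathcal E_{l-1}+2^{l-1}$ consists of the positive elements of $\mathcal E_l$, so

$$\Psi_{l-1}(A_{l-1},C_{l-1})=\min_{j\in\mathcal E_l,\ j>0}\big\{2^jq_l+2^{-j}(A_l+C_l-q_l)\big\}. \tag{4.4}$$

The right-hand side increases with $q_l$, and it equals $\Psi_l(A_l,C_l)$ when $q_l=\min(A_l,C_l)$. The first $2r$ constraints thus imply that

$$A_0+C_0=\Psi_0(A_0,C_0)\leqslant\Psi_1(A_1,C_1)\leqslant\dots\leqslant\Psi_r(\tau,1),$$

with equality throughout if every $q_l=\min(A_l,C_l)$. Hence $(u,\tau)$ lies in the projection if and only if $0\leqslant\tau\leqslant1$ and $2\gamma(u)\leqslant2^j\tau+2^{-j}$ for all $j\in\mathcal E_r$. Since $\mathcal E_r=-\mathcal E_r$, this is the stated condition.

On $\mathcal P$ the quantity (4.4) is nonnegative. Taking $j=1$ gives $-(A_l+C_l)/3\leqslant q_l\leqslant A_l$. Thus $q_r,\dots,q_1$ are bounded in turn, and so is $u$.

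Finally, $\Psi_r(0,1)>0$. Take $u=0$, $\tau=0$ and, successively, $q_l^*=\min(A_l,C_l)-\nu$. For small $\nu>0$, continuity gives $A_0+C_0>0$, so only $\tau\geqslant0$ is active. A small increase in $\tau$ then makes every constraint inactive. □

The next lemma describes the faces that the predictor will select.

**LEMMA 4.4** Let $o$ be a vertex of the octagon and $o^\perp$ a unit vector orthogonal to it. Let $\xi=\zeta o+\zeta'o^\perp$, where $2\theta_{\min}\leqslant\zeta\leqslant1$ and $|\zeta'|\leqslant\zeta/6$. Suppose that a face $\mathcal F$ of $\mathcal P$ contains a point $\bar p$ with $u$-part $\bar u$, and that every point of $\mathcal F$ minimizes $\tau-(\xi-\bar u)^{\mathrm T}u$ over $\mathcal P$. Then there is a $\theta\in[4\zeta/9,4\zeta/5]$ such that, on $\mathcal F$,

$$u=to\ \text{ with }\ t\in[\zeta/9,\zeta],\qquad\tau=h(t),\qquad\tau-\theta t\ \text{ is constant}.$$

*Proof.* Let $t_0$ minimize $\frac12(t-\zeta)^2+h(t)$ over $t\geqslant0$, and put $\theta=\zeta-t_0\leqslant1$. Then $t_0\in\mathcal T(\theta)$. If $\theta<\theta_{\min}$, then $t_0\leqslant\theta_{\min}/4$, which contradicts $\zeta\geqslant2\theta_{\min}$. Thus (4.1) applies. It gives $\theta\in[4\zeta/9,4\zeta/5]$ and $\mathcal T(\theta)\subseteq[\zeta/9,\zeta]$.

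Put $\omega=\xi-t_0o=\theta o+\zeta'o^\perp$. Since $|\zeta'|\leqslant3\theta/8<(\sqrt2-1)\theta$, the function $\omega^{\mathrm T}u$ is larger at $o$ than at both neighbouring vertices of the octagon. Hence $\omega^{\mathrm T}u\leqslant\theta\gamma(u)$, with equality only for nonnegative multiples of $o$. By Lemma 4.3, the minimizers of $\tau-\omega^{\mathrm T}u$ over $\mathcal P$ are therefore the points of $\mathcal P$ with $u=to$, $t\in\mathcal T(\theta)$ and $\tau=h(t)$.

One such point has $u=t_0o$. It satisfies the first-order condition for minimizing the convex function $\frac12\|u\|^2-\xi^{\mathrm T}u+\tau$ over $\mathcal P$. By hypothesis, so does $\bar p$. Strict convexity in $u$ gives $\bar u=t_0o$. Thus $\xi-\bar u=\omega$, and $\mathcal F$ lies in the set of minimizers just described. □

**THEOREM 4.5** Let $n\geqslant5$ and $0<\varepsilon\leqslant1/25$, and suppose that

$$K\stackrel{\rm def}{=}\Big\lfloor2^{(n-3)/2}-\tfrac12\log_2(16/\varepsilon)\Big\rfloor\geqslant1.$$

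There exist an instance of (QP) with $n$ variables, $2n+4$ constraints and $H=I$, a feasible point $x_0$, a matrix $B_0$ with $(1-\varepsilon)I\preceq B_0\preceq I$, and a number $\sigma_0$, such that the following hold for every $\sigma\geqslant\sigma_0$.

(i) The point $x^*$ solves (QP). Exactly one constraint is active there, and its multiplier is positive.

(ii) In every admissible sequence starting from $(x_0,B_0)$, each of $p_0,\dots,p_{K-1}$ is feasible and has an active constraint that is inactive at $x^*$. In particular, $z_k\neq x^*$ and $x_{k+1}\neq x^*$ for $k<K$.

(iii) Statement (ii) applies to the first $K$ predictor points of the S2QP iteration (2.3), with convex Broyden updates along $x_{k+1}-x_k$. It also applies to the first $K$ predictor points $p_0,p_0',p_1,p_1',\dots$ of Algorithm 2.1, with a convex Broyden update along each predictor step.

*Proof.* Write $v=(\tau,q-q^*)$. For $\mu>0$ we minimize

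$$f_\mu(x)=\tfrac12\|u\|^2+\tau+\tfrac12\mu^2\|v\|^2$$

over $\mathcal P$. By Lemma 4.3 the solution is $(0,0,q^*)$, and its only active constraint has multiplier $1$. This gives (i) for $\sigma>1$.

The Hessian is $D^2$, where $D=\operatorname{diag}(1,1,\mu,\dots,\mu)$. Fix $x_0\in\mathcal P$ with $u$-part $o_0$, and let

$$B_0=D(I-w_0w_0^{\mathrm T})D,\qquad w_0=(\sqrt\varepsilon\,o_1,0).$$

The change of variables $x\mapsto Dx$ preserves admissibility and produces the matrices in the statement. We work in the original variables, in which $\mathcal P$ does not depend on $\mu$. By Lemma 4.2, $B_k=D(I-w_kw_k^{\mathrm T})D$ with $\|w_k\|^2\leqslant\varepsilon$ along every admissible sequence.

In Steps 1 and 2 we take $\sigma=\infty$, meaning that the predictor subproblem is constrained to $\mathcal P$.

*Step 1: the limit $\mu\to0$.* Put $L_k=\varepsilon^k2^{-k^2-4k}$. The definition of $K$ gives $K^2+4K+K\log_2(1/\varepsilon)\leqslant2^r$, and hence $9L_K\geqslant2\theta_{\min}$.

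Take any sequence of values $\mu\to0$, and any admissible sequence for each value. We claim that for $k=0,\dots,K$, after passing to a subsequence, $x_k$ converges to a point with $u$-part $u_k$, and $w_k$ converges to a vector $(\bar w_k,0)$ with $\bar w_k\in\mathbb R^2$, such that

$$u_k\in\mathbb Ro_k,\qquad L_k\leqslant\|u_k\|\leqslant1,\qquad\|\bar w_k\|^2\geqslant\varepsilon4^{-k},\qquad\angle(\bar w_k,o_{k+1})\leqslant3^\circ. \tag{4.5}$$

Here $\angle$ denotes the angle between the lines spanned by two vectors. The claim holds for $k=0$. Assume that it holds for some $k<K$.

Since $\mathcal P$ is a polytope, we may assume that $\mathcal F(p_k)$ is a fixed face $\mathcal F$, and that $p_k$ converges to a point of $\mathcal F$ with $u$-part $\bar u_k$. The residual $Dw_kw_k^{\mathrm T}D(p_k-x_k)$ then converges to $(\xi,0)$, where

$$\xi=\bar w_k\bar w_k^{\mathrm T}(\bar u_k-u_k).$$

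By the optimality conditions of the predictor, $\nabla f_\mu(p_k)$ minus the residual is a nonnegative combination of the gradients of the constraints active on $\mathcal F$. The linear function with this gradient is therefore minimized over $\mathcal P$ at every point of $\mathcal F$. In the limit, every point of $\mathcal F$ minimizes $\tau-(\xi-\bar u_k)^{\mathrm T}u$ over $\mathcal P$.

Comparing the limit of $p_k$ with $(0,0,q^*)$ gives $\|\bar u_k\|^2\leqslant\xi^{\mathrm T}\bar u_k$. Also $\|\xi\|\leqslant\varepsilon(\|\bar u_k\|+\|u_k\|)$. Together these yield

$$\|\bar u_k\|\leqslant\|\xi\|\leqslant\|u_k\|/20. \tag{4.6}$$

Since $\arcsin(1/20)<3^\circ$, it follows from (4.5) that any $u'$ with $\|u'\|\leqslant\|u_k\|/20$ satisfies

$$\angle(u'-u_k,o_k)\leqslant3^\circ,\qquad39^\circ\leqslant\angle(u'-u_k,\bar w_k)\leqslant51^\circ. \tag{4.7}$$

The sine and the cosine of the last angle both exceed $\frac12$. Taking $u'=\bar u_k$ gives $\|\xi\|\geqslant\frac{19}{40}\|\bar w_k\|^2\|u_k\|$.

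The vector $\xi$ is parallel to $\bar w_k$. Hence, for a suitable choice of $o=\pm o_{k+1}$, we have $\xi=\zeta_ko+\zeta'o^\perp$ with $|\zeta'|\leqslant\zeta_k/6$ and

$$\|u_k\|/20\ \geqslant\ \zeta_k\ \geqslant\ \tfrac13\varepsilon4^{-k}L_k\ \geqslant\ 9L_{k+1}\ \geqslant\ 2\theta_{\min}. \tag{4.8}$$

Lemma 4.4 now applies, and shows that

$$u\in[\zeta_k/9,\zeta_k]\,o\quad\text{and}\quad\tau=h(\|u\|)\qquad\text{on }\mathcal F. \tag{4.9}$$

Next consider $z_k$. On the affine hull of $\mathcal F$ we have $u=to$ and $f_0=\frac12t^2+\theta t+\text{const}$, where $f_0$ denotes $f_\mu$ with $\mu=0$. The variable $t$ is either fixed or ranges over $\mathbb R$. Thus $f_0$ has a minimizer $z^\circ$ on this affine hull, and the $u$-part of the minimizer is uniquely determined: it is $\bar u_k$ in the first case and $-\theta o$ in the second.

The inequalities $f_\mu(z_k)\leqslant f_\mu(z^\circ)$ and $f_0(z_k)\geqslant f_0(z^\circ)$ show that the $v$-part of $z_k$ is no longer than that of $z^\circ$, and that $f_0(z_k)\to f_0(z^\circ)$. Hence $z_k$ is bounded, and its $u$-part tends to that of $z^\circ$.

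Whichever way $x_{k+1}$ is chosen, it therefore converges along a subsequence, with

$$u_{k+1}\in\mathbb Ro_{k+1},\qquad\zeta_k/9\leqslant\|u_{k+1}\|\leqslant\zeta_k. \tag{4.10}$$

Together with (4.8), this gives the first two assertions of (4.5) for $k+1$.

Finally, the step $s$ used in the update satisfies $Ds\to(u'-u_k,0)$, where, along a subsequence, $u'$ is $\bar u_k$ or $u_{k+1}$. In both cases (4.7) holds. By Lemma 4.2, along a further subsequence $w_{k+1}\to(\bar w_{k+1},0)$, where $\bar w_{k+1}$ is orthogonal to $u'-u_k$ and $\|\bar w_{k+1}\|\geqslant\frac12\|\bar w_k\|$. Since $o_{k+2}$ is orthogonal to $o_k$, the remaining assertions of (4.5) follow. This proves the claim.

*Step 2: the choice of $\mu$.* For all sufficiently small $\mu$, every admissible sequence has the following properties for $k<K$:

(a) $(0,0,q^*)\notin\mathcal F(p_k)$;

(b) the residual of $p_k$ has norm at most $1$;

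(c) if $x_k\in\mathcal P$, then $\nabla f_\mu(p_k)^{\mathrm T}(p_k-x_k)<0$;

(d) if $k+1<K$, then $f_\mu(p_{k+1})<f_\mu(p_k)$.

Otherwise one fixed property would fail, for one fixed $k$, along a sequence $\mu\to0$, and we could apply Step 1 to the offending sequences. But then (a) follows from (4.9), and (b) from (4.6). For (c), Lemma 4.3, (4.2), (4.6), (4.8) and (4.9) show that the limit of the left-hand side is at most

$$\bar u_k^{\mathrm T}(\bar u_k-u_k)+h(\|\bar u_k\|)-h(\|u_k\|)\leqslant\Big(\frac1{400}+\frac1{20}+\frac1{400}-\frac12\Big)\|u_k\|^2<0.$$

For (d), the relations (4.2), (4.6), (4.9) and (4.10) give

$$\lim f_\mu(p_{k+1})\leqslant\tfrac32(\zeta_k/20)^2<\tfrac12(\zeta_k/9)^2\leqslant\lim f_\mu(p_k).$$

Each case is a contradiction. We now fix $\mu$ so that (a)–(d) hold.

*Step 3: finite $\sigma$.* Let $\hat x$ be strictly feasible. If a constrained predictor point $p$ has residual $\xi$ and multipliers $y\geqslant0$, then

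$$y^{\mathrm T}c(\hat x)=(\nabla f_\mu(p)-\xi)^{\mathrm T}(\hat x-p).$$

Since $\mathcal P$ is bounded, there is a $\sigma_0>1$ such that $\|y\|_\infty\leqslant\sigma_0$ whenever $\|\xi\|\leqslant1$. For $\sigma\geqslant\sigma_0$ such a point satisfies (2.2), and so it is also the predictor point of (2.1). By (b) and induction on $k$, the first $K$ steps of any admissible sequence for this $\sigma$ are those of an admissible sequence for $\sigma=\infty$. Property (a) now gives (ii).

*Step 4: the two algorithms.* Let $x_k$ be feasible, with $k<K$, and put $s=p_k-x_k$. By (c) and convexity, $\phi(x_k+\alpha s)$ decreases on $[0,1]$. Moreover,

$$\phi(x_k+\alpha s)=M^{\mathrm B}(\alpha s)+\tfrac12\alpha^2s^{\mathrm T}(D^2-B_k)s.$$

The first term has its unique minimum at $\alpha=1$, and the second is nondecreasing for $\alpha\geqslant0$. Hence the Cauchy point is $p_k$.

Each face of $\mathcal P$ has a single accelerated point. We may therefore enlarge $\sigma_0$ so that every infeasible one has $\phi>\phi(x_0)$. Iteration (2.3) then moves either to $p_k$ or to a feasible $z_k$. By induction it remains feasible, and its first $K$ steps are admissible.

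For Algorithm 2.1, list the points at which predictors are computed as $x_0,z_0,x_1,z_1,\dots$. The passage from $x_k$ to $z_k$ is admissible. Within the first $K$ entries of the list, the Cauchy point at a feasible $x_k$ is $p_k$, and $\phi(p_k')<\phi(p_k)$ by (d). Thus $x_{k+1}=p_k'$, which is feasible and lies in $\mathcal F(p_k')$. This proves (iii). □

Since $B_k\preceq H$ throughout, the damping that Gould & Robinson (2012, Section 5) apply to the BFGS update is never triggered. The theorem therefore covers their damped update as well. Their inequality constrained accelerator behaves quite differently. From a feasible Cauchy point, and with an inactive radius, it returns $x^*$ at once, because $x^*$ satisfies its descent constraint by convexity. The iteration counts of the two accelerators are thus exponentially far apart.

## 5. Examples

The first example shows that Theorem 3.3 is false for iteration (2.3). The second shows that its dependence on $m$ is nearly sharp.

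### 5.1 *The acceptance test*

Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $c(x)=[x]_2-1$ and $B_k=\operatorname{diag}(1,3)$. Then $m=1$, $\delta=1$ and $\kappa=3$. For $R\geqslant2$ take $x_0=R(1,\sqrt3)$ and $\sigma>2R^2=\phi(x_0)$. The solution is $x^*=(0,1)$.

Suppose that $x_k=2^{-k}R((-1)^k,\sqrt3)$ with $2^{-k}R\geqslant2$. The predictor point $(0,\frac23[x_k]_2)$ is strictly feasible. Hence $z_k=0$, and (2.3) rejects this point because $\phi(0)=\sigma$. The minimizer of $f$ along the predictor step occurs at $\alpha=\frac32$ and is feasible, so that $x_{k+1}=2^{-k-1}R((-1)^{k+1},\sqrt3)$.

S2QP therefore makes at least $\lfloor\log_2R\rfloor$ wrong predictions, and $R$ is arbitrary. In contrast, the predictor step from the rejected point $z_0$ lands on $x^*$, so Algorithm 2.1 has $x_1=x^*$.

### 5.2 *The number of constraints*

We use a tridiagonal chain of the kind in Nesterov (2004). Let $H$ have ones on its diagonal and $-\frac14$ on the two adjacent diagonals. Take $g=(-1,0,\dots,0)$, $c(x)=x$, $x_0=0$ and all predictor matrices equal to $I$. Then $\kappa\leqslant3$ and $\delta\geqslant3^{-1/2}$. The Neumann series shows that every component of $x^*=-H^{-1}g$ is positive.

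If $x$ vanishes beyond its $j$th component, then $\nabla f(x)$ vanishes beyond its $(j+1)$st. Subproblem (2.1) is separable, so the same is true of the predictor point, and hence of the Cauchy and accelerated points. At least $m=n$ predictor steps are therefore needed to reach $x^*$, while Theorem 3.3 gives $O(m\log m)$.

## 6. Conclusions and future work

On strictly convex quadratic programs, a nearly exact predictor matrix that is improved by BFGS updates does not guarantee identification in polynomially many steps. For Algorithm 2.1, the only obstruction beyond the dimensions and $\kappa$ is $\log(1/\delta)$. Small multipliers, small slacks, dependent constraints and distant starting points do not affect the bound.

We finish by comparing these results with the closest earlier work.

Firstly, the identification bounds of Nutini *et al.* (2019) and Bomze *et al.* (2020) depend on a complementarity margin. Díaz *et al.* (2026) dispense with strict complementarity, but their bound involves the initial distance to the solution and a radius of active-set stability. These results cover more general objectives than ours. For strictly convex quadratic programs, Theorems 3.3 and 3.4 remove all such quantities.

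Secondly, Granot & Skorin-Kapov (1990) and, for separable objectives, Cui *et al.* (2026) extend the method of Tardos (1986) to quadratic programming. Their operation counts are already independent of $g$ and $b$, and we claim no new complexity result for quadratic programming itself. Their algorithms are built around explicit proximity thresholds and permanent decisions about variables. Algorithm 2.1 uses neither, and signs are eliminated only in the analysis. In this respect Theorem 3.3 is an analogue of the theorem of Ye (2011) on policy iteration, with the predictor in the role of policy improvement and (EQP) in that of policy evaluation.

Thirdly, De Loera *et al.* (2020) prove an exponential lower bound for Wolfe's minimum-norm-point method. Bach *et al.* (2025) prove one for active-set methods in convex maximization, using an extended formulation of a parabola. Those methods change their working sets one element at a time. Each step in Theorem 4.5 solves an entire inequality constrained quadratic program with an almost exact Hessian. The class in Definition 4.1 also includes Newton steps truncated at the first blocking constraint, as used by Morales *et al.* (2012). Our polytope adapts the reflections of Ben-Tal & Nemirovski (2001) and Kaibel & Pashkovich (2011) to geometrically spaced tangents.

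Finally, like the interior-point example of Allamigeon *et al.* (2018), our example has data of doubly exponential magnitude. Theorems 3.3 and 4.5 together show that its value of $\log(1/\delta)$ must be exponential in $n$. It rules out polynomial bounds in the dimensions and $\kappa$, but not polynomial bounds in the length of the data.

We do not know whether the assumption $B_0\preceq H$ can be dropped from Theorem 3.4 without losing the logarithmic dependence on $\kappa$. Explicit counts for indefinite Hessians and curved constraints are also left for future work.

## References

ALLAMIGEON, X., BENCHIMOL, P., GAUBERT, S. & JOSWIG, M. (2018) Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, **2**, 140–178.

BACH, E., DISSER, Y., HUIBERTS, S. & MOSIS, N. (2025) An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

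BEN-TAL, A. & NEMIROVSKI, A. (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, **26**, 193–205.

BOMZE, I. M., RINALDI, F. & ZEFFIRO, D. (2020) Active set complexity of the away-step Frank–Wolfe algorithm. *SIAM J. Optim.*, **30**, 2470–2500.

BRUNSCH, T. & RÖGLIN, H. (2013) Finding short paths on polytopes by the shadow vertex algorithm. *Automata, Languages, and Programming*. Lecture Notes in Computer Science, vol. 7965. Berlin: Springer, pp. 279–290.

BURKE, J. V. & MORÉ, J. J. (1988) On the identification of active constraints. *SIAM J. Numer. Anal.*, **25**, 1197–1211.

CHAMBERLAIN, R. M., POWELL, M. J. D., LEMARÉCHAL, C. & PEDERSEN, H. C. (1982) The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Stud.*, **16**, 1–17.

CUI, B., LI, H. & MIAO, X. (2026) Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

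DE LOERA, J. A., HADDOCK, J. & RADEMACHER, L. (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.*, **49**, 138–169.

DÍAZ, M., IZQUIERDO LEHMANN, P., LU, H. & YANG, J. (2026) Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

GOULD, N. I. M. & ROBINSON, D. P. (2010a) A second derivative SQP method: global convergence. *SIAM J. Optim.*, **20**, 2023–2048.

GOULD, N. I. M. & ROBINSON, D. P. (2010b) A second derivative SQP method: local convergence and practical issues. *SIAM J. Optim.*, **20**, 2049–2079.

GOULD, N. I. M. & ROBINSON, D. P. (2012) A second-derivative SQP method with a 'trust-region-free' predictor step. *IMA J. Numer. Anal.*, **32**, 580–601.

GRANOT, F. & SKORIN-KAPOV, J. (1990) Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.*, **46**, 225–236.

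KAIBEL, V. & PASHKOVICH, K. (2011) Constructing extended formulations from reflection relations. *Integer Programming and Combinatorial Optimization*. Lecture Notes in Computer Science, vol. 6655. Berlin: Springer, pp. 287–300.

MORALES, J. L., NOCEDAL, J. & WU, Y. (2012) A sequential quadratic programming algorithm with an additional equality constrained phase. *IMA J. Numer. Anal.*, **32**, 553–579.

NESTEROV, Y. (2004) *Introductory Lectures on Convex Optimization*. Boston, MA: Kluwer.

NOCEDAL, J. & WRIGHT, S. J. (1999) *Numerical Optimization*. New York: Springer.

NUTINI, J., SCHMIDT, M. & HARE, W. (2019) "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.*, **13**, 645–655.

RODOMANOV, A. & NESTEROV, Y. (2021) New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.*, **188**, 744–769.

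STELLA, L., THEMELIS, A. & PATRINOS, P. (2017) Forward–backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, **67**, 443–487.

TARDOS, É. (1986) A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, **34**, 250–256.

YE, Y. (2011) The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, **36**, 593–603.
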